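# BAYESIAN COMPRESSED SENSING: THE COST OF PRUNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the noiseless forms of fast marginal likelihood maximisation proposed by Karseras, Leung and Dai. They add one atom per iteration and prune only atoms whose least-squares coefficient is zero. For an $m\times n$ dictionary with unit columns and coherence below $1/(2s-1)$, all four proposed selection criteria recover every $s$-sparse signal within $s$ iterations. Under any larger bound on the coherence, with $s\ge2$ and $n\ge m\ge Cs^2\ln n$, we construct instances on which all four need $2^{\Omega(m)}$ iterations. In this range the worst case for the three Bayesian criteria is $(3n/m)^{\Theta(m)}$, so they can visit a fixed power of the number of possible supports. For the fourth criterion, maximum correlation, we prove an iteration bound that depends on $m$ alone.

*Index Terms*— Sparse Bayesian learning, pruning, coherence, lower bounds

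## 1. INTRODUCTION

The fast algorithm of Tipping and Faul [1] trains a sparse Bayesian model by adding, re-estimating and deleting one atom at a time. Karseras, Leung and Dai [2] rescaled it so that it remains defined at zero noise. They gave the recovery condition $t<0.375/s$ on the coherence $t$ for three Bayesian selection criteria. For a fourth criterion, which they identify with Orthogonal Matching Pursuit (OMP), they gave $t<0.5/s$.

Their algorithm keeps one feature of [1] that OMP lacks: an atom is pruned when its hyper-parameter becomes infinite. At zero noise this happens exactly when the atom's coefficient vanishes, so pruning never changes the current fit. It does change later fits, and the usual bound of $m$ iterations is lost.

We prove three theorems about this algorithm, in exact arithmetic. Theorem 1 raises the coherence condition to $t<1/(2s-1)$ for all four criteria. Theorem 2, the main result, shows that just above this value, for $s\ge 2$ and sufficiently large $m$, the worst-case number of iterations jumps from $s$ to exponential in $m$. On the same instances OMP recovers the signal within $m$ iterations. Theorem 3 separates the criteria on general dictionaries: only maximum correlation has an iteration bound independent of the number of atoms.

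The closest lower bounds concern the Lasso path [3], Wolfe's method [4, 5] and the Lawson–Hanson algorithm [5]. There a penalty or a sign constraint forces atoms out. Here the least-squares fits are unconstrained, so every removal requires an exact cancellation. We know of no published superpolynomial bound for this form of pruning, even without a coherence constraint.

## 2. SPARSE BAYESIAN LEARNING AT ZERO NOISE

Let $y=\Phi x$, where $\Phi\in\mathbb R^{m\times n}$ has unit columns $\phi_i$, called atoms, and coherence $t=\max_{i\ne j}|\langle\phi_i,\phi_j\rangle|$. Sparse Bayesian learning minimises

$$\mathcal L(\alpha)=\log|\mathbf C|+y^T\mathbf C^{-1}y,\qquad \mathbf C=\sigma^2I+\sum_i\alpha_i^{-1}\phi_i\phi_i^T .$$

For an active set $T$, let $P_T$ be the orthogonal projection onto the span of its atoms, and put

$$r_T=y-P_Ty,\qquad q_j=\langle\phi_j,r_T\rangle,\qquad d_j=\|\phi_j-P_T\phi_j\|.$$

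As $\sigma\to0$, adding atom $j$ lowers $\sigma^2\mathcal L$ by $q_j^2/d_j^2$. The atom receives the coefficient $x_j=q_j/d_j^2$ and the hyper-parameter $\alpha_j=x_j^{-2}$. These limits follow from the Woodbury identity; see also [6]. They agree with Equation (4) of [2], while Equation (5) there is printed with different exponents.

Every criterion of [2] therefore maximises a *score* $|q_j|/d_j^p$:

| Criterion | $p$ |
|---|---|
| maximum correlation | 0 |
| maximum $\sigma^2\Delta\mathcal L$ | 1 |
| maximum $\lvert x_j\rvert$, or minimum $\alpha_j$ | 2 |

Algorithm 1 of [2] and its variants take the following form.

**Algorithm $\mathcal A_p$**

- *Initialise:* $T=\emptyset$.
- *Iteration,* while $r_T\ne0$:
  - Among the atoms with $q_j\neq0$, choose one of maximum score.
  - Compute the least-squares fit of $y$ on $T\cup\{j\}$.
  - Replace $T$ by the support of this fit.
- *Output:* the last fit.

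The active atoms stay linearly independent and the residual norm strictly decreases. No set is repeated, so for $n\ge m$ the number of iterations is at most

$$\sum_{i\le m}\binom ni\le(3n/m)^m.\tag{1}$$

Without pruning, $\mathcal A_0$ is OMP and $\mathcal A_1$ is Orthogonal Least Squares (OLS).

## 3. REVISED COHERENCE GUARANTEE

**Theorem 1.** *Let $x$ have $s$ non-zero entries, let $t<1/(2s-1)$ and let $0\le p\le2$. Then $\mathcal A_p$ never prunes and returns $x$ after exactly $s$ iterations.*

*Proof:* Let $|J|\le s$, $T\subset J$ and $j\notin J$. Diagonal dominance shows that $\Phi_J$ has independent columns and that $c=\Phi_J^\dagger\phi_j$ satisfies

$$\|c\|_1\le\frac{st}{1-(s-1)t}<1.$$

Since $P_T\phi_j=\sum_{i\in J}c_iP_T\phi_i$, convexity gives $1-d_j^2\le\sum_i|c_i|(1-d_i^2)$. Rearranging and using the concavity of $u\mapsto u^{p/2}$,

$$d_j^p\ \ge\ \sum_{i\in J\setminus T}|c_i|d_i^p+1-\|c\|_1 .$$

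Let $\rho\neq0$ lie in the span of $\Phi_J$ and be orthogonal to $\Phi_T$. Then $\langle\phi_j,\rho\rangle=\sum_{i\in J\setminus T}c_i\langle\phi_i,\rho\rangle$, and hence

$$\frac{|\langle\phi_j,\rho\rangle|}{d_j^p}<\max_{i\in J\setminus T}\frac{|\langle\phi_i,\rho\rangle|}{d_i^p}.\tag{2}$$

Taking $J=\operatorname{supp}x$ and $\rho=r_T$ shows inductively that only atoms of the support are selected.

Suppose that the first pruning removes $j$ from a set $T'$. Let $T$ be the active set at which $j$ was selected, and put $J=T'\setminus\{j\}\supseteq T$. The vector $\rho=P_{T'}y-P_Ty$ lies in the span of $\Phi_J$, and it has the same correlations as $r_T$ with all atoms of $T'$. So (2) contradicts the selection of $j$. ∎

For OMP and OLS, correct selection is due to [7] and [8], and [9] studies the signs of the coefficients under the same coherence condition. The new case is $p=2$. At $t=1/(2s-1)$ two $s$-sparse signals can have the same measurements [10]. The next section shows what can happen above this value when the signal is identifiable.

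## 4. EXPONENTIALLY LONG RUNS

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $s\ge2$, let $t_0>1/(2s-1)$ be rational, and let $n\ge m\ge Cs^2\ln n$. For each statement below there are an $m\times n$ matrix $\Phi$, with unit columns and coherence below $t_0$, and an $s$-sparse $x$, for which the statement holds however ties are broken.*

*(i) For every $p\in[1,2]$, $\mathcal A_p$ makes at least $(1+\lfloor n/m\rfloor)^{\lfloor m/8\rfloor}$ iterations.*

*(ii) For every $p\in[0,2]$, $\mathcal A_p$ makes at least $2^{\lfloor m/8\rfloor}$ iterations.*

*In both cases $x\in\{0,1\}^n$ is the unique sparsest solution. The entries of $\Phi$ are rational, with bit length polynomial in $n$ and in the bit length of $t_0$.*

By (1), part (i) is optimal up to the constant in the exponent. So is part (ii) when $n=O(m)$.

We first build a counter, which runs for a long time if atoms are added in a prescribed order. We then make the scores enforce that order. Finally we embed the result in an incoherent dictionary with a sparse signal.

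### 4.1. A counter

Fix an even $M\ge2$ and let $e=(1,0,0)$. Identify $\mathbb R^3$ with $\mathbb R\times\mathbb C$ and put $\chi_i=(1,(1+\sqrt{-1})^i)$. Define

$$h_0=0,\qquad h_i=e-\chi_i/\|\chi_i\|^2\quad(0<i<M),\qquad h_M=e .$$

Since $\langle\chi_i,e\rangle=1$ and $\langle\chi_i,\chi_{i+1}\rangle=\|\chi_i\|^2=1+2^i$, we have for $0\le i<M$

$$\langle h_i,e\rangle=\langle h_i,h_{i+1}\rangle=\|h_i\|^2<\|h_{i+1}\|^2.\tag{3}$$

Thus $e-h_{i+1}$ is orthogonal to both $h_i$ and $h_{i+1}$, while $\langle h_{i+1},e-h_i\rangle>0$. In particular $h_i$ and $h_{i+1}$ are independent for $i\ge1$.

Let $V$ be the orthogonal sum of $k$ copies of $\mathbb R^3$, called *levels* and marked by superscripts. Put $v_0=0$ and $v_\ell=v_{\ell-1}+e^{(\ell)}$. For $1\le\ell\le k$ and $1\le i\le M$ define

$$\psi_{\ell,i}=\begin{cases}h_i^{(\ell)}+v_{\ell-1},&i\text{ odd},\\ h_i^{(\ell)},&i\text{ even}.\end{cases}$$

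The *counter* fits $v_k$ with these vectors, starting from the empty set. At each step it finds the lowest level $\ell$ containing an atom with non-zero correlation. If $i$ is the largest active index on that level, with $i=0$ if there is none, it adds $\psi_{\ell,i+1}$. It then refits and prunes zero coefficients.

**Lemma 1.** *The counter is well defined and reaches zero residual after $L_k=2(M/2+1)^k-2$ steps. Each added atom has positive correlation with the residual, and its level holds at most one active atom before the addition.*

*Proof:* We use induction on $k$, the case $k=0$ being trivial. Suppose the active atoms below level $k$ fit $v_{k-1}$ with coefficient vector $\xi$ and residual $\rho$, and put $R=\|\rho\|^2$. If the odd atoms of level $k$ have total coefficient $a$, then the optimal lower coefficients are $(1-a)\xi$. The lower part of the residual is $(1-a)\rho$.

Initially level $k$ is empty, so the lower levels make their $L_{k-1}$ steps and reach $R=0$.

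Suppose now that $R=0$, that $i$ is odd, and that level $k$ holds only atom $i-1$, or nothing if $i=1$. The residual is $(e-h_{i-1})^{(k)}$, so atom $i$ is added, with positive correlation. By (3) the new fit has $a=1$ and all other coefficients zero. Every other atom on every level is pruned. The residual becomes $(e-h_i)^{(k)}$, so atom $i+1$ is added next, again with positive correlation.

While atoms $i$ and $i+1$ are active, their coefficients $a,a'$ minimise

$$R(1-a)^2+\|ah_i+(a'-1)h_{i+1}\|^2+\|e-h_{i+1}\|^2 .$$

If $\delta>0$ is the squared distance from $h_i$ to the line spanned by $h_{i+1}$, then

$$a=\frac R{R+\delta},\qquad a'=1-a\frac{\|h_i\|^2}{\|h_{i+1}\|^2}>0 .$$

Since $1-a>0$, the lower coefficients and correlations are positive multiples of those for the target $v_{k-1}$. The lower levels therefore repeat their whole run. Atom $i$ survives until $R=0$ and is then pruned; for $k=1$ this happens at once.

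If $i+1=M$, the residual is now zero. Otherwise the argument repeats with $i+2$ in place of $i$. Hence $L_k=(M/2+1)L_{k-1}+M$, which gives the stated value. ∎

For a small example, take $M=k=2$ and the vectors $h_1=(1,0)$, $h_2=e=(1,1)$, which also satisfy (3). Written as strings, the atoms are $A=1000$, $B=1100$, $C=1110$, $D=0011$, and the target is $1111$. The active sets are $A,\ B,\ C,\ CD,\ ACD,\ BD$.

### 4.2. Enforcing the order

For a unit vector $u$ and $h\perp u$, define the unit vector

$$[u;h]=\frac{(1-\|h\|^2)u+2h}{1+\|h\|^2}.$$

Let $U$ be an orthogonal sum of $k$ copies of $\mathbb R^4$, orthogonal to $V$. For a parameter $\varepsilon>0$ put

$$\tau_i=\varepsilon^{3i},\qquad u_{\ell,i}=\frac{(1,\tau_i,\tau_i,\tau_i^2)^{(\ell)}}{1+\tau_i^2},\qquad\kappa_{\ell,i}=\varepsilon^{20M\ell+i}.$$

Replace each counter atom $a=(\ell,i)$ by the pair

$$g_a^\pm=[\pm u_a;\kappa_a\psi_a]\in U\oplus V\cong\mathbb R^{7k}.$$

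In the rest of this section, asymptotic notation refers to $\varepsilon\to0$, uniformly in $p$, with all other parameters fixed. Write $\kappa_*=\kappa_{k,M}$ for the smallest weight.

For distinct indices $i,i',l$ on one level,

$$\operatorname{dist}(u_l,\operatorname{span}\{u_i\})=\Theta(\varepsilon^{3\min(i,l)}),\qquad \operatorname{dist}(u_l,\operatorname{span}\{u_i,u_{i'}\})=\Omega(\varepsilon^{6M}).\tag{4}$$

The first estimate follows from $1-\langle u_i,u_l\rangle=(\tau_i-\tau_l)^2/((1+\tau_i^2)(1+\tau_l^2))$. For the second, the vector $(\tau_i\tau_{i'},-\tau_i,-\tau_{i'},1)$ is orthogonal to $u_i$ and $u_{i'}$. Its inner product with $u_l$ is $(\tau_l-\tau_i)(\tau_l-\tau_{i'})/(1+\tau_l^2)$.

**Lemma 2.** *Let $p\in[1,2]$, or let $M=2$ and $p\in[0,2]$. For small $\varepsilon$, algorithm $\mathcal A_p$ with atoms $g_a^\pm$ and target $v_k$ makes exactly $2L_k$ iterations. Every selected atom has score $\Omega(\kappa_*)$, and all coefficients are $O(1/\kappa_*)$. No inactive atom lies in the active span, before or after a pruning.*

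*Proof:* Suppose the active set consists of the pairs indexed by a set $A$ that occurs in the counter, before or after pruning. Its span is

$$\operatorname{span}\{u_a:a\in A\}\oplus\operatorname{span}\{\psi_a:a\in A\}.$$

The residual $r$ is thus the counter's residual. If $\psi_a$ has coefficient $\xi_a$ in the counter, both members of its pair have coefficient

$$\xi_a(1+\kappa_a^2\|\psi_a\|^2)/(4\kappa_a).\tag{5}$$

So a pair is pruned exactly when its counter atom is. Let $A$ now be a state after pruning, and let $j=(\ell,i+1)$ be the counter's next atom. It suffices to show that the next two iterations add the pair $j$, with no pruning between them.

*First iteration.* For $a\notin A$,

$$q(g_a^\pm)=(2+o(1))\kappa_a\langle\psi_a,r\rangle,\qquad d(g_a^\pm)=(1+o(1))\,\delta_a,$$

where $\delta_a$ is the distance from $u_a$ to the span of the active $u$'s on its level. There are at most two of these, so $\delta_a=\Omega(\varepsilon^{6M})$.

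On level $\ell$ only pair $i$ is active, or none if $i=0$. Hence $\delta_j=\Theta(\varepsilon^{3i})$, and pair $j$ has score $\Theta(\kappa_j\varepsilon^{-3ip})$. The competitors are as follows.

- Lower levels have zero correlation.
- Higher levels have $\kappa_a\le\varepsilon^{19M}\kappa_j$, and hence score $O(\varepsilon^{7M}\kappa_j)$.
- A pair $(\ell,l)$ with $l>i+1$ has $\delta_a=\Theta(\delta_j)$, so its score is $O(\varepsilon)$ times that of $j$.
- For $l<i$, the ratio of scores is $O(\varepsilon^{(3p-1)(i-l)-1})$ by (4). This is $O(\varepsilon)$ for $p\ge1$. The case does not arise when $M=2$.

So a member $g$ of pair $j$ is added. Its coefficient is $\beta=q(g)/d(g)^2=O(\kappa_j\varepsilon^{-6M})=o(1)$.

The projection $Pg$ on the old active span is a combination of the active $u_a$ and $\psi_a$ with bounded coefficients, because at most one active $u_a$ lies on level $\ell$. Its coefficient on $g_a^\pm$ is therefore $O(1/\kappa_a)$. The coefficients (5) change by $o(1/\kappa_a)$, and nothing is pruned. The new residual is $r'=r-\beta\tilde g$, where $\tilde g=g-Pg$.

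*Second iteration.* Let $\bar g$ be the partner of $g$, and use primes for the new quantities. From $g+\bar g=(4+o(1))\kappa_j\psi_j$ and $r'=r+o(1)$ we get

$$q'(\bar g)=(2+o(1))\,q(g)=\Theta(\kappa_j),\qquad d'(\bar g)=O(\kappa_j).$$

Since $q'(\bar g)\ne0$, also $d'(\bar g)>0$. Every other inactive atom has $d'=\Omega(\varepsilon^{6M})$ by (4), and

$$q'(g_a^\pm)=q(g_a^\pm)-\beta\langle\tilde g,g_a^\pm\rangle=O(\varepsilon^{14M}).$$

If $p\ge1$, then $\bar g$ has score $\Omega(1)$ and all others have score $O(\varepsilon^{2M})$.

If $M=2$, it is enough to show that $\bar g$ has the largest correlation, since it has the smallest $d'$. All inactive pairs $a\ne j$ now have $q(g_a^\pm)=o(\kappa_j)$. If $a$ is on another level, the $U$-components of $\tilde g$ and $g_a^\pm$ are orthogonal. Then $\langle\tilde g,g_a^\pm\rangle=O(\kappa_j\kappa_a)$, so $q'(g_a^\pm)=o(\kappa_j)$. If $a$ is on level $\ell$, then $i=0$ and $d(g)=1-o(1)$, so $|q'(g_a^\pm)|\le(1+o(1))q(g)$.

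In every case $\bar g$ is selected. The remaining assertions follow from the same estimates and from (4). ∎

### 4.3. Embedding in an incoherent dictionary

*Proof of Theorem 2:* Put $k=\lfloor m/8\rfloor$ and $b=(20s\lceil\sqrt{\ln n}\rceil)^2$. Take $M=2\lfloor n/m\rfloor$ for (i) and $M=2$ for (ii). For large $C$, the space $\mathbb R^m$ contains orthogonal coordinate subspaces

$$E,\quad Z,\quad Z',\quad U\oplus V,\quad\mathbb Re_*$$

of dimensions $8s,\ b,\ b,\ 7k,\ 1$. Let $z_1,\dots,z_b$ be the coordinate basis of $Z$.

*The atoms.* Choose rationals $0<\gamma<\gamma'$ with

$$\gamma'^2\le\frac1{2s-1},\qquad\frac{1-s\gamma^2}{s-1}<t_0 .$$

This is possible because $t_0>1/(2s-1)$. In $E$ take unit vectors

$$f_i=\gamma e_0+\pi_i,\qquad f_i'=\gamma'e_0+\pi_i'\qquad(1\le i\le s).$$

Here $e_0$ is a unit vector, and $(\pi_i)$, $(\pi'_i)$ are centred regular simplices orthogonal to $e_0$ and to each other. Distinct $f_i$ have inner product $-(1-s\gamma^2)/(s-1)$. Distinct $f'_i$ have inner product $-\mu$, where $\mu=(1-s\gamma'^2)/(s-1)$. Moreover

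$$\langle f_i,f'_l\rangle=\gamma\gamma'<\frac1{2s-1}\le\mu<t_0.\tag{6}$$

Two random vectors in $\{\pm b^{-1/2}\}^b$ have inner product above $1/(4s)$ in modulus with probability at most $2\exp(-b/(32s^2))$, by Hoeffding's inequality. A union bound gives $n$ such vectors with all inner products at most $1/(4s)$ in modulus. Place a copy of this family in each of $Z$ and $Z'$.

Let $\nu=\lceil4\sqrt s\rceil$ and $\lambda=2\nu/(1+\nu^2)$, so that $1/(9s)\le\lambda^2\le1/(4s)$. Finally put

$$\eta=\varepsilon^{20M(k+1)},\qquad\zeta=\varepsilon\sum_{i=1}^b2^{-i}z_i+\eta(v_k+e_*).$$

The dictionary consists of:

- the $s$ *true atoms* $[f_i;\zeta]$;
- the $s$ *decoys* $f_i'$;
- the $b$ atoms $z_i$;
- the $2Mk\le n/2$ *paired atoms* $\sqrt{1-\lambda^2}\,w_a^\pm+\lambda g_a^\pm$, where the $w_a^\pm$ are distinct members of the family in $Z$;
- enough members of the family in $Z'$ to make $n$ columns.

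The last group is orthogonal to all other groups and is never selected. Two paired atoms have inner product at most $1/(4s)+\lambda^2\le1/(2s)$ in modulus. A paired atom and a $z_i$ have inner product at most $b^{-1/2}$ in modulus. The true atoms tend to the $f_i$ as $\varepsilon\to0$. So the coherence is below $t_0$ for small $\varepsilon$.

*The signal.* Let $x$ be the indicator of the true atoms. Then

$$y=c_1e_0+c_2\zeta,\qquad c_1\to s\gamma,\quad c_2\to2s .$$

Suppose $\Phi x'=y$. Only true atoms have components along $e_*$ or in the span of the $\pi_i$. Their coefficients therefore satisfy $\sum x_i'=s$ and $\sum x'_i\pi_i=0$, so they all equal one. Hence $x$ is the unique sparsest solution, and the only solution supported on independent columns. In particular OMP and OLS return it within $m$ iterations.

The run of $\mathcal A_p$ begins with three phases.

*Phase 1: the decoys enter.* Suppose the active set consists of $i<s$ decoys, and first take $\varepsilon=0$. The decoys are independent and $y$ is a multiple of their sum. So the residual $r$ is non-zero, and $c=\langle e_0,r\rangle=\|r\|^2/(s\gamma)>0$.

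A true atom has correlation $\gamma c$. By symmetry, an inactive decoy has correlation $s\gamma'c/(s-i)>\gamma c$. Their inner products with each active atom are $\gamma\gamma'$ and $-\mu$ respectively, so by (6) the decoy is at least as close to the active span. Its score is therefore strictly larger, and this persists for small $\varepsilon$. All other atoms have $d=1$ and $q=O(\varepsilon)$.

So a decoy is added. The active decoys have equal non-zero coefficients, and none is pruned.

During the next two phases, the residual and all further active atoms are orthogonal to $E$. The decoy coefficients thus stay fixed. Each true atom has correlation $\langle y,r\rangle/s=\|r\|^2/s$, and its component along $\pi_i$ gives $d\ge1/2$. Its score is therefore $O(\|r\|^2)$.

*Phase 2: the $z_i$ enter.* Suppose $z_1,\dots,z_{i-1}$ have been added. Then $z_i$ has score $c_2\varepsilon2^{-i}$, later $z$'s have smaller scores, and true atoms have score $O(\varepsilon^2)$. A paired atom has $d\ge\lambda$, so its score is at most

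$$c_2\varepsilon2^{-i}\left(\frac2{\lambda^2\sqrt b}+o(1)\right)\le(0.9+o(1))\,c_2\varepsilon2^{-i}.$$

Hence $z_i$ is added. By orthogonality nothing is pruned.

*Phase 3: the counter runs.* The active span now contains $Z$. Modulo $Z$ and the decoys, the paired atoms are $\lambda g_a^\pm$ and the target is $c_2\eta(v_k+e_*)$. Their scores are those of Lemma 2 multiplied by $c_2\eta\lambda^{1-p}$, and their coefficients are those of Lemma 2 multiplied by $c_2\eta/\lambda$.

Note that $\eta/\kappa_*=\varepsilon^{19M}$. The winning score $\Omega(\eta\kappa_*)$ thus exceeds the score $O(\eta^2)$ of the true atoms. The coefficient of $z_i$ is $c_2\varepsilon2^{-i}+O(\eta/\kappa_*)\ne0$, so $Z$ stays in the span. The whole run of Lemma 2 takes place. It has $2L_k\ge(M/2+1)^k$ iterations, which proves (i) and (ii).

*Bit length.* The numbers $\gamma,\gamma'$ can be chosen with polynomial bit length. The Gram matrix of the $f_i,f_i'$ is rational, positive semidefinite and of order $2s$. An $LDL^T$ factorisation and Lagrange's four-square theorem realise it in $\mathbb Q^{8s}$ with polynomial bit length. Also $\sqrt{1-\lambda^2}$ is rational. Every entry of $\Phi$ is then a rational function of $\varepsilon$ with polynomial degree and coefficient length.

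By Cramer's rule, each required comparison of squared scores for $p\in\{0,1,2\}$ is decided by the sign of an integer polynomial in $\varepsilon$, again of polynomial degree and coefficient length. The same holds for each zero test and coherence test. A non-zero integer polynomial with coefficients bounded by $H$ has no root in $(0,1/(1+H))$. So some $\varepsilon=2^{-\mathrm{poly}}$ gives all these polynomials their limiting signs. The logarithm of a score is affine in $p$, so the comparisons also hold for intermediate $p$. ∎

Two ideas in this construction have precedents. Making a smaller instance repeat its run, through new vectors with a component along its target or solution, is the method of [3] and [4]. Pairs of vectors with large opposite components also appear in [4]. The new ingredients are the exact cancellations (3), which give arbitrarily many repetitions in a constant number of added dimensions, the ordering by distances (4), and the embedding at the coherence threshold.

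## 5. THE CORRELATION CRITERION

Lemma 2 covers $p=0$ only when $M=2$. The next theorem shows that no construction can cover $p=0$ for all $M$ in a fixed dimension.

**Theorem 3.** *For every $\Phi$ with $m$ rows and every $y$ in its range, $\mathcal A_0$ makes fewer than $2^{3\cdot11^m}$ iterations. In contrast, for $n\ge m\ge7$ there is an instance with $m$ rows and at most $n$ unit columns on which $\mathcal A_p$ makes at least $(n/m)^{\lfloor m/7\rfloor}$ iterations for every $p\in[1,2]$.*

*Proof:* The second statement is Lemma 2 with $k=\lfloor m/7\rfloor$ and $M=2\lfloor n/(4k)\rfloor$.

For the first, allow atoms of any norm, and allow the run to start from any independent set whose fit has no zero coefficient. Let $F(m)$ be the supremum of the lengths of such runs in dimension $m$. Then $F(0)=0$. Assume $W=F(m-1)+1$ is finite, and consider a run $T_0,\dots,T_N$ in dimension $m$.

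While an atom stays active, projecting orthogonally to it preserves residuals, correlations and the other coefficients. This produces a run in dimension $m-1$. Hence, for $b\ge W$, every atom of $T_b$ was last selected at one of the states $b-W,\dots,b-1$.

At state $a$, let $r_a$ be the residual, $y_a=y-r_a$ and $R_a=\|r_a\|^2$. Let $c_a$ be the largest absolute correlation and $X_a$ the $\ell_1$-norm of the coefficients. For all $a,b$,

$$2\langle r_a,y_b\rangle=R_a-R_b+\|r_a-r_b\|^2,\qquad|\langle r_a,y_b\rangle|\le c_aX_b.\tag{7}$$

*A reverse inequality.* Fix $b\ge W$. List the atoms of $T_b$ as $\phi_1,\phi_2,\dots$, last selected at states $a_1<a_2<\cdots$. The matrix with entries $\langle r_{a_i},\phi_j\rangle/c_{a_i}$ is upper triangular. Its entries have modulus at most one, and its diagonal entries have modulus one because $p=0$. It maps the coefficients of $y_b$ to the numbers $\langle r_{a_i},y_b\rangle/c_{a_i}$. Back substitution gives

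$$c_aX_b\le2^m|\langle r_a,y_b\rangle|\quad\text{for some }a\in[b-W,b-1].$$

Each step satisfies $\|r_l-r_{l+1}\|^2=R_l-R_{l+1}$. By Cauchy–Schwarz, $\|r_a-r_b\|^2\le W(R_a-R_b)$. With $B=2^mW$, (7) now gives $c_aX_b\le B(R_a-R_b)$.

Apply this repeatedly, going backwards from $b=N$ until the index falls below $W$. Renumber the resulting states $0,\dots,H$ in increasing order. Then $N+1\le(H+1)W$. With $G_i=R_{i-1}-R_i>0$, we have

$$c_{i-1}X_i\le BG_i,\qquad G_{a+1}+\dots+G_b\le2c_aX_b\quad(a<b).\tag{8}$$

Comparing the two inequalities, first for $G_a$ and then for $G_{b+1}$, gives

$$X_a\le2BX_i\quad(1\le a\le i),\qquad c_b\le2Bc_{j-1}\quad(1\le j\le b+1\le H).\tag{9}$$

*Late residuals and early fits.* Put $J=(128mB^5)^2$ and let $j\ge i+J$. Choose $l\in[i,j]$ minimising $G_l$, and set

$$\Pi=(G_i+\dots+G_l)(G_l+\dots+G_j).$$

Both $G_iG_j$ and $JG_l^2$ are at most $\Pi$, so $\Pi\ge G_l\sqrt{JG_iG_j}$. By (8),

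$$c_{j-1}X_i\,\Pi\le4(c_{i-1}X_i)(c_{l-1}X_l)(c_{j-1}X_j)\le4B^3G_iG_lG_j .$$

Together with (7) and (9), this shows that whenever $1\le a\le i$ and $i+J\le j\le b+1\le H$,

$$|\langle r_b,y_a\rangle|\le16B^5\sqrt{G_iG_j/J}=\frac{\sqrt{G_iG_j}}{8m}.\tag{10}$$

*Counting dimensions.* Suppose $H\ge2+(2m+1)(J+1)$. For $u=0,\dots,m$ put

$$a_u=1+2u(J+1),\quad b_u=a_u+J+1,\quad\Delta_u=r_{a_u}-r_{b_u}=y_{b_u}-y_{a_u},\quad\Gamma_u=R_{a_u}-R_{b_u}.$$

By (7), $\|\Delta_u\|^2=\Gamma_u+2\langle r_{b_u},y_{a_u}\rangle$. So (10), with $i=a_u+1$ and $j=b_u$, gives $\|\Delta_u\|^2\ge\frac34\Gamma_u$.

For $u<w$, expand $\langle\Delta_u,\Delta_w\rangle=\langle y_{b_u}-y_{a_u},\,r_{a_w}-r_{b_w}\rangle$ into four terms. Then (10), with $i=b_u$ and $j=a_w+1$, gives

$$|\langle\Delta_u,\Delta_w\rangle|\le\frac{\sqrt{\Gamma_u\Gamma_w}}{2m}.$$

The $m+1$ vectors $\Delta_u/\sqrt{\Gamma_u}$ thus have a strictly diagonally dominant Gram matrix. This is impossible in dimension $m$.

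It follows that $H+1\le4mJ$, and so

$$F(m)+1\le4mJW\le2^{26m}\,(F(m-1)+1)^{11}.$$

Therefore $\log_2(F(m)+1)\le26\sum_{i\le m}i\,11^{m-i}<3\cdot11^m$. ∎

## 6. POSITIVE NOISE VARIANCE

Exact cancellations are destroyed by generic perturbations. At positive noise variance, however, deletion is decided by an inequality, and the long runs persist on an open set of inputs.

Let $\mathbf C_{-i}$ be $\mathbf C$ without atom $i$, and put $S_i=\phi_i^T\mathbf C_{-i}^{-1}\phi_i$ and $Q_i=\phi_i^T\mathbf C_{-i}^{-1}y$. By [1], the part of $\mathcal L$ that depends on $\alpha_i$ is

$$\log(1+S_i/\alpha_i)-Q_i^2/(\alpha_i+S_i).\tag{11}$$

It is minimised at $S_i^2/(Q_i^2-S_i)$ if $Q_i^2>S_i$, and at infinity otherwise.

Consider the algorithm of [1] with fixed $\sigma$, started from the empty model, with *deletions given priority*. If some active atom has $Q_i^2\le S_i$, one such atom is deleted. Otherwise the algorithm makes the addition or re-estimation that lowers $\mathcal L$ most.

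**Corollary 1.** *For each instance constructed for Theorem 2(i) there is $\sigma_0>0$ with the following property. If $0<\sigma<\sigma_0$, and $\Phi$ and $y$ are perturbed by at most $\sigma^2$ in norm, the algorithm with deletions given priority makes at least $(1+\lfloor n/m\rfloor)^{\lfloor m/8\rfloor}$ additions.*

*Proof:* Consider the finitely many sets $T$ that can occur in the three phases for $p=1$, when zero coefficients are removed one at a time. For each atom $i$, compute the unperturbed $q_i$ and $d_i$ relative to $T\setminus\{i\}$. By Lemma 2 and the construction, every $d_i$ is positive. Choose a compact interval $\Lambda\subset(0,\infty)$ whose interior contains all finite values of $d_i^4/q_i^2$.

Suppose the active set is such a $T$ and its hyper-parameters lie in $\Lambda$. The Woodbury identity gives, uniformly over the allowed perturbations,

$$S_i=\sigma^{-2}d_i^2+O(1),\qquad Q_i=\sigma^{-2}q_i+O(1).$$

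For small $\sigma$, therefore, $Q_i^2>S_i$ holds exactly when $q_i\ne0$. In that case the optimal $\alpha_i$ lies in $\Lambda$. The deletable atoms are exactly those with zero least-squares coefficient, and deleting one leaves the unperturbed fit unchanged.

A re-estimation gains $O(1)$, because (11) has bounded derivative on $\Lambda$. An addition gains $\sigma^{-2}(q_i^2/d_i^2+o(1))$. After the deletions, the next action is thus an addition that $\mathcal A_1$ could make. By induction the algorithm follows a run of $\mathcal A_1$ through all three phases. ∎

## 7. CONCLUSION

Coherence $1/(2s-1)$ is a sharp threshold for the single-atom algorithms of [2]. Below it, all four criteria finish within $s$ iterations. Above it, for $s\ge2$ and $n\ge m\ge Cs^2\ln n$, their worst case is exponential, and for the three Bayesian criteria it is $(3n/m)^{\Theta(m)}$. The equivalence of the correlation criterion with OMP is guaranteed only until the first pruning.

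The examples use very small scales and do not describe typical behaviour. We have not determined the worst-case number of iterations at coherence exactly $1/(2s-1)$. For the correlation criterion with $n$ unrestricted, the worst case lies between an exponential and a double exponential in $m$.

## 8. REFERENCES

[1] M. E. Tipping and A. C. Faul, "Fast marginal likelihood maximisation for sparse Bayesian models," in *Proc. AISTATS*, 2003.

[2] E. Karseras, K. Leung, and W. Dai, "Bayesian compressed sensing: improving inference," in *Proc. IEEE ChinaSIP*, 2013.

[3] J. Mairal and B. Yu, "Complexity analysis of the Lasso regularization path," in *Proc. ICML*, 2012.

[4] J. De Loera, J. Haddock, and L. Rademacher, "The minimum Euclidean-norm point in a convex polytope: Wolfe's combinatorial algorithm is exponential," in *Proc. STOC*, 2018. arXiv:1710.02608.

[5] Y. Disser and N. Mosis, "Wolfe's minimum-norm-point method generalizes the simplex method," arXiv:2611.12680, 2026.

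[6] S. Ament and C. Gomes, "Sparse Bayesian learning via stepwise regression," in *Proc. ICML*, 2021. arXiv:2106.06095.

[7] J. A. Tropp, "Greed is good: algorithmic results for sparse approximation," *IEEE Trans. Inform. Theory*, vol. 50, no. 10, 2004.

[8] C. Soussen, R. Gribonval, J. Idier, and C. Herzet, "Joint k-step analysis of orthogonal matching pursuit and orthogonal least squares," *IEEE Trans. Inform. Theory*, vol. 59, no. 5, 2013.

[9] T. T. Nguyen, C. Soussen, J. Idier, and E.-H. Djermoune, "K-step analysis of orthogonal greedy algorithms for non-negative sparse representations," *Signal Processing*, vol. 188, 2021.

[10] T. T. Cai, L. Wang, and G. Xu, "Stable recovery of sparse signals and an oracle inequality," *IEEE Trans. Inform. Theory*, vol. 56, no. 7, 2010.
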